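\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PG}{\mathrm{PG}}

\title{A Short Proof of Consistency, Smoothness, and Asymptotic Robustness for Preemptive FIFO Buffer Management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Hsieh and Liang (2026): preemptive FIFO buffer management admits a learning-augmented algorithm that is $1$-consistent, $\eta$-smooth, and asymptotically $\sqrt3$-robust, and any $\beta$-competitive fallback gives the same result with $\beta$ in place of $\sqrt3$.

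We replace their two switching tests by one, which compares the value the fallback has \emph{transmitted} with the value the algorithm has \emph{accepted}. After a switch, the algorithm joins the simulated run of the fallback instead of restarting it. All three guarantees then follow from one observation, that a FIFO schedule can be restricted to any subset of its packets. The new test also repairs the original algorithm, which can abandon a perfect prediction.
\end{abstract}

\section{Introduction}
A network switch that receives traffic faster than it can forward it must decide which packets to lose. In the \emph{preemptive FIFO buffer management problem}, packets of different values wait in a bounded queue, may be discarded while they wait, and leave in order of arrival. The goal is to forward as much value as possible.

Hsieh and Liang~\cite{HL} studied this problem with a prediction of the input. Their main theorem says that one algorithm can be optimal under a correct prediction, degrade with the prediction error $\eta$, and asymptotically keep the ratio $\sqrt3$ of \textsc{Preemptive Greedy} ($\PG$)~\cite{EW} under every prediction. Their proof cuts the optimum at the moment the prediction is abandoned, applies the guarantee of $\PG$ to each piece, and compares optima that start from different buffers. We prove the theorem without these steps, by comparing the algorithm directly with one uninterrupted run of $\PG$.

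\subsection{Our Results}
Let $M$ be the largest value that fits in the buffer. Algorithm~\ref{alg:main} has a tolerance $\tau\ge0$, and the choice $\tau=0$ already gives the theorem of~\cite{HL}.
\begin{itemize}
\item The algorithm never switches when $\eta\le\tau$, and without a switch it loses at most $\eta$ against the optimum. This gives $1$-consistency and $\eta$-smoothness (Theorems~\ref{thm:cons} and~\ref{thm:smooth}).
\item It always transmits at least the value of $\PG$ minus $2M+\tau$. This gives asymptotic $\sqrt3$-robustness (Theorem~\ref{thm:robust}).
\item Any $\beta$-competitive algorithm can replace $\PG$ (Corollary~\ref{cor:general}).
\end{itemize}
The only external result we use is the competitive ratio of $\PG$, which is also a black box in~\cite{HL}. Some change to the algorithm of~\cite{HL} is necessary, because as written it is not $1$-consistent (Remark~\ref{rem:counter}).

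\subsection{Related Work}
\subparagraph{The FIFO Buffer Management Problem.}
The greedy policy is $2$-competitive~\cite{KLM}. Kesselman, Mansour, and van Stee~\cite{KMS} introduced preemptive greedy, with ratio $1.983$, and proved a general lower bound of $1.419$. The upper bound was lowered to $1.75$ by Bansal et al.~\cite{BFK} and to $\sqrt3$ by Englert and Westermann~\cite{EW}.

\subparagraph{Online Algorithms with Predictions.}
Consistency and robustness go back to~\cite{LV,PSK}. Liang, Stein, and Wei~\cite{LSW} used a threshold test for packets with deadlines, and obtained a two-branch smoothness bound similar in form to~\eqref{eq:f}. The closest work is~\cite{HL}. From it we take the theorem, the error measure, and the plan of following the prediction, simulating $\PG$, and clearing the buffer at a single permanent switch.

Our tools are familiar. Joining a simulated run at a bounded cost is standard when online algorithms are combined; Chawla et al.~\cite[Lemma~3.1]{CDKN} do this for job scheduling. Replacing a prefix of an optimal solution is a textbook exchange argument, which Lu, Ren, and Liu~\cite{LRL} also use to show that perfect advice passes a test, in a covering problem. Our contribution is a test and a switch for which these two tools suffice.

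\section{Preliminaries}
\subsection{Problem Definition}
The buffer has capacity $b$ and starts empty. In each step $t=1,\dots,T$, finitely many packets arrive one at a time, and each is rejected or appended to the buffer. Buffered packets may be preempted, that is, discarded. The step ends with the transmission of the head of the buffer, if there is one. Transmitting $p$ earns $v(p)>0$. As usual, $T$ is large enough for all buffers to drain.

The algorithm knows a predicted input $\hat\sigma$ in advance and sees the true input $\sigma$ online. A packet common to the two inputs is recognized on arrival. Common packets have the same values, arrival steps, and relative order in both.

\subsection{Notation}
For a set $X$ of packets, $v(X)$ is its total value. We write $\sigma_{\le t}$ and $\sigma_{>t}$ for the packets that \emph{arrive} by step $t$ and after step $t$. The name $R$ of a schedule also denotes the set of packets it transmits, and $R_{\le t}$ and $R_{>t}$ are those it \emph{transmits} by step $t$ and after step $t$. We fix one optimal schedule for each input. Unless an argument is shown, $\OPT$, $\PG$, and $\ALG$ are schedules for $\sigma$. Finally, $M$ is the largest total value of at most $b$ packets of $\sigma$. The algorithm does not need to know $M$.

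\subsection{Performance Metrics}
An online algorithm $\mathcal A$ is \emph{$\beta$-competitive} if, for some constant $k\ge0$, every input satisfies $v(\OPT)\le\beta\,v(\mathcal A)+k$. We use $\PG$ with parameter $2+\sqrt3$. It is a deterministic online algorithm, and Englert and Westermann~\cite{EW} proved that on every input
\begin{equation}\label{eq:EW}
v(\OPT)\le\sqrt3\,v(\PG).
\end{equation}

\begin{definition}[Learning-Augmented Properties]
Consider the ratio $v(\OPT)/v(\ALG)$. An algorithm is
\begin{itemize}
\item \emph{$1$-consistent} if the ratio is $1$ whenever $\hat\sigma=\sigma$;
\item \emph{asymptotically $\beta$-robust} if, for all predictions, the ratio is at most $\beta+o(1)$ as $v(\ALG)\to\infty$;
\item \emph{$\eta$-smooth} if the ratio is at most $f(\eta)$, where $f$ is non-decreasing, $f(0)=1$, and $f$ is capped by the robustness bound.
\end{itemize}
\end{definition}
As in~\cite{HL}, $f$ may involve $v(\ALG)$, and the value $M$ of one buffer is treated as a constant in the limit. Remark~\ref{rem:necessary} shows that the second convention is unavoidable. If $v(\ALG)=0$, ratio bounds are read with the denominator cleared.

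\subsection{Output-Based Prediction Error}
\begin{definition}[Prediction Error~\cite{HL}]
$\eta=v\bigl(\OPT(\sigma)\setminus\OPT(\hat\sigma)\bigr)+v\bigl(\OPT(\hat\sigma)\setminus\OPT(\sigma)\bigr)$.
\end{definition}
Let $P=\OPT(\hat\sigma)\cap\sigma$ consist of the packets of the predicted optimum that really arrive, and let $P_t=P\cap\sigma_{\le t}$. We use only the following immediate consequence of the definition:
\begin{equation}\label{eq:eta}
v(\OPT\setminus P)\le\eta.
\end{equation}

\section{Algorithms}
Both algorithms are built from one operation. Let $R$ be a schedule and let $X$ be a set of packets of its input. The \emph{restriction} $R|X$ accepts a packet exactly when the packet lies in $X$ and $R$ accepts it. It preempts a packet it holds exactly when $R$ does. Like any schedule, it transmits its own head in every step. The following lemma is proved in Section~\ref{sec:lemma}.

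\begin{lemma}[Restriction Lemma]\label{lem:restrict}
The schedule $R|X$ never exceeds the capacity, and it transmits every packet of $X$ that $R$ transmits.
\end{lemma}

\subsection{1-Consistent, but Non-Robust Algorithm}
\begin{algorithm}[ht]
\caption{Following the Prediction}\label{alg:follow}
Compute $\OPT(\hat\sigma)$\;
\For{each step $t$}{
  Accept exactly the arrivals that belong to $\OPT(\hat\sigma)$, and transmit the head\;
}
\end{algorithm}

Algorithm~\ref{alg:follow} accepts $P$ and never preempts, so it acts exactly as $\OPT(\hat\sigma)|P$. By Lemma~\ref{lem:restrict}, it is feasible and transmits all of $P$. By~\eqref{eq:eta},
\begin{equation}\label{eq:follow}
v(\OPT)\le v(P)+\eta.
\end{equation}
It is therefore $1$-consistent. It is not robust, since an empty prediction makes it reject everything.

\subsection{1-Consistent, Smooth, and Asymptotically $\sqrt3$-Robust Algorithm}
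\begin{algorithm}[ht]
\caption{Following the Prediction with One Test (tolerance $\tau\ge0$)}\label{alg:main}
Simulate $\PG$ on $\sigma$ throughout\;
Run Algorithm~\ref{alg:follow} until the end of the first step $t$, if any, with $v(\PG_{\le t})>v(P_t)+\tau$\;
Then \emph{switch}: clear the buffer and continue as $\PG|\sigma_{>t}$\;
\end{algorithm}

\subparagraph{The Switch.}
For any schedule $R$ for $\sigma$, the buffer of $R|\sigma_{>t}$ is empty through step $t$. Hence a schedule that clears its buffer after step $t$ can continue as $R|\sigma_{>t}$. For $R=\PG$, this only requires copying the current decisions of the simulation. Thus Algorithm~\ref{alg:main} is feasible and online.

\section{Analysis of Algorithm~\ref{alg:main}}
From now on, $\ALG$ denotes Algorithm~\ref{alg:main} and $C=\sqrt3\,(2M+\tau)$. The remarks in this section relate the results to~\cite{HL} and are not used in any proof.

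\subsection{Analysis of Consistency and Smoothness}
\begin{theorem}\label{thm:cons}
If $\eta\le\tau$, then Algorithm~\ref{alg:main} never switches. In particular, it is $1$-consistent.
\end{theorem}
\begin{proof}
Fix $t$. Run $\PG$ through step $t$, clear the buffer, and continue as $\OPT|\sigma_{>t}$. By Lemma~\ref{lem:restrict}, this schedule earns at least $v(\PG_{\le t})+v(\OPT\cap\sigma_{>t})$. It cannot earn more than $v(\OPT)$. Together with~\eqref{eq:eta}, this gives
\[
v(\PG_{\le t})\le v(\OPT\cap\sigma_{\le t})\le v(P_t)+\eta.
\]
So no switch occurs if $\eta\le\tau$. If $\hat\sigma=\sigma$, then $\eta=0$, and the algorithm transmits $P=\OPT$.
\end{proof}

\begin{theorem}\label{thm:smooth}
Algorithm~\ref{alg:main} is $\eta$-smooth. Moreover, every execution without a switch satisfies
\begin{equation}\label{eq:noswitch}
v(\OPT)\le\min\bigl\{v(\ALG)+\eta,\ \sqrt3\,(v(\ALG)+\tau)\bigr\}.
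\end{equation}
\end{theorem}
\begin{proof}
Without a switch, $\ALG=P$. The first bound is then~\eqref{eq:follow}, and the second follows from~\eqref{eq:EW} and the test at step $T$. By Theorem~\ref{thm:cons}, and by Theorem~\ref{thm:robust} below, every execution therefore has ratio at most
\begin{equation}\label{eq:f}
f(\eta)=\begin{cases}
1+\eta/v(\ALG)&\text{if }\eta\le\tau,\\
\sqrt3+C/v(\ALG)&\text{if }\eta>\tau.
\end{cases}
\end{equation}
Here $f(0)=1$. Since $\tau\le C$, the function $f$ is non-decreasing and capped by the robustness bound.
\end{proof}

\begin{remark}[The smoothness bound of~\cite{HL}]
Hsieh and Liang derive the ratio $\min\{\rho+\eta/v(\ALG),\sqrt3\}$, with a parameter $\rho\in[1,\sqrt3]$, for executions without a switch. For all other executions they appeal to asymptotic robustness, as we do. One of their tests fires as soon as $v(\PG_{\le t})$ exceeds the value that Algorithm~\ref{alg:follow} has transmitted, and that value is at most $v(P_t)$. So whenever their algorithm does not switch, neither does ours, even with $\tau=0$. On all those inputs, \eqref{eq:noswitch} gives their bound with the best value $\rho=1$.
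\end{remark}

\begin{remark}[Why the test counts accepted packets]\label{rem:counter}
The consistency proof in~\cite{HL} assumes that $v(\PG_{\le t})\le v(\OPT_{\le t})$ for all $t$, which can fail. Let $b=2$ and $\hat\sigma=\sigma$, and let packets of values $1$ and $4$ arrive, in this order, in each odd step. The optimum transmits them all. When a packet $p$ arrives, $\PG$ preempts the first buffered packet of value at most $v(p)/(2+\sqrt3)$, so it transmits only the packets of value $4$. After step $1$ it leads the optimum by $4$ to $1$. The algorithm of~\cite{HL} therefore switches, and its ratio tends to $5/4$ although $\eta=0$.
\end{remark}

\subsection{Analysis of Restricted Schedules}\label{sec:lemma}
\begin{proof}[Proof of Lemma~\ref{lem:restrict}]
The buffer of $R|X$ is always a subsequence of the buffer of $R$. Acceptances and preemptions preserve this by definition. Transmissions preserve it because the head of $R$, if $R|X$ holds it at all, is also the head of $R|X$. Hence $R|X$ respects the capacity.

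If $R$ transmits $p\in X$, then $R|X$ accepts $p$ and never preempts it. Once $p$ has left the buffer of $R$, it is not in the buffer of $R|X$ either, so $R|X$ has transmitted it.
\end{proof}

\subsection{Analysis of Robustness}
\begin{theorem}\label{thm:robust}
For every input and every prediction,
\[
v(\PG)\le v(\ALG)+2M+\tau.
\]
Hence $v(\OPT)\le\sqrt3\,v(\ALG)+C$, and Algorithm~\ref{alg:main} is asymptotically $\sqrt3$-robust.
\end{theorem}
\begin{proof}
Without a switch, the test at step $T$ gives $v(\PG)\le v(\ALG)+\tau$. Suppose the switch occurs after step $t$. The packets that $\PG$ transmits fall into three groups.
\begin{enumerate}
\item Those it transmits before step $t$ are worth at most $v(P_{t-1})+\tau$, since there was no earlier switch. Each packet of $P_{t-1}$ is in $\ALG_{\le t}$ or in the cleared buffer, so this is at most $v(\ALG_{\le t})+M+\tau$.
\item The others that arrive by step $t$ are all in the buffer of $\PG$ just before its transmission in step $t$. They are worth at most $M$.
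\item Those that arrive after step $t$ belong to $\ALG_{>t}$, by Lemma~\ref{lem:restrict}.
\end{enumerate}
Summing over the groups gives the first inequality, and~\eqref{eq:EW} then gives the second.
\end{proof}

\begin{remark}[The additive term]\label{rem:necessary}
For $\tau=0$, our additive term is $2\sqrt3\,M$, whereas the calculation in~\cite{HL} displays a term of at most $M$. The asymptotic statement is the same, and every $1$-consistent algorithm needs a term of this order.

To see this, let $b\ge2$. In step $1$, release $b-1$ packets of value $0.9y$ followed by one of value $y$. Predict these packets, together with $b$ packets of value $y$ in step $2$. At most $b+1$ predicted packets can be transmitted. To reach the optimum $(b+1)y$, a $1$-consistent algorithm must transmit $y$ in step $1$, and so must discard all earlier packets. If nothing more arrives, it earns $y$, while $v(\OPT)=M\ge1.9y$. Thus $v(\OPT)-\sqrt3\,y=\Omega(M)$. Letting $y\to\infty$ also shows that the theorem would be false if $M$ could grow freely in the limit.
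\end{remark}

\begin{corollary}\label{cor:general}
Let $\mathcal A$ be any $\beta$-competitive online algorithm. With $\mathcal A$ in place of $\PG$, Algorithm~\ref{alg:main} is $1$-consistent, $\eta$-smooth, and asymptotically $\beta$-robust.
\end{corollary}
\begin{proof}
The proofs use only that $\PG$ is online and satisfies~\eqref{eq:EW}. Use $v(\OPT)\le\beta\,v(\mathcal A)+k$ instead. Then $\sqrt3$ becomes $\beta$, the second bound in~\eqref{eq:noswitch} gains the term $k$, and $C=\beta(2M+\tau)+k$.
\end{proof}

\section{Conclusion and Open Problems}
The theorem of Hsieh and Liang follows from three uses of the Restriction Lemma. Restricting the predicted optimum shows that the prediction can be followed. Restricting the true optimum shows that an accurate prediction passes the test. Restricting the fallback shows that the algorithm ends within two buffers and the tolerance of it.

Neither~\cite{HL} nor this paper proves the bound $v(\OPT)\le v(\ALG)+\eta$ after a switch. We leave open whether a deterministic algorithm, perhaps one that can return to the prediction, achieves it on every execution while remaining asymptotically $\sqrt3$-robust.

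\begin{thebibliography}{10}
\bibitem{BFK} N.~Bansal, L.~K. Fleischer, T.~Kimbrel, M.~Mahdian, B.~Schieber, and M.~Sviridenko. Further improvements in competitive guarantees for QoS buffering. In \emph{ICALP}, pages 196--207, 2004.

\bibitem{CDKN} S.~Chawla, N.~Devanur, J.~Kulkarni, and R.~Niazadeh. Truth and regret in online scheduling. arXiv:1703.00484, 2017.

\bibitem{EW} M.~Englert and M.~Westermann. Lower and upper bounds on FIFO buffer management in QoS switches. \emph{Algorithmica}, 53(4):523--548, 2009.

\bibitem{HL} W.-H. Hsieh and Y.-C. Liang. Asymptotically robust learning-augmented algorithms for preemptive FIFO buffer management. arXiv:2604.26349, 2026.

\bibitem{KLM} A.~Kesselman, Z.~Lotker, Y.~Mansour, B.~Patt-Shamir, B.~Schieber, and M.~Sviridenko. Buffer overflow management in QoS switches. \emph{SIAM Journal on Computing}, 33(3):563--583, 2004.

\bibitem{KMS} A.~Kesselman, Y.~Mansour, and R.~van Stee. Improved competitive guarantees for QoS buffering. \emph{Algorithmica}, 43:63--80, 2005.

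\bibitem{LSW} Y.-C. Liang, C.~Stein, and H.-T. Wei. Learning-augmented online packet scheduling with deadlines. arXiv:2305.07164, 2023.

\bibitem{LRL} T.~Lu, R.~Ren, and S.~Liu. Online covering with maximum delay under subadditive service costs. arXiv:2609.32675, 2026.

\bibitem{LV} T.~Lykouris and S.~Vassilvitskii. Competitive caching with machine learned advice. In \emph{ICML}, 2018.

\bibitem{PSK} M.~Purohit, Z.~Svitkina, and R.~Kumar. Improving online algorithms via ML predictions. In \emph{NeurIPS}, 2018.
\end{thebibliography}

\end{document}
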